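# Leveraging Unknown Randomness for Privacy Amplification: Two Draws Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation, dropout, diffusion noise and local minibatching all make the gradient of a sample random. Existing amplification theorems turn such randomness into privacy only when its law has a known structure. We show that no structure is needed. Each sample draws its gradient twice or more and pays for the inner products between *distinct* draws, instead of paying for their norms. The resulting algorithm satisfies worst-case Rényi differential privacy for every adaptively chosen gradient distribution. To leading order, it needs only the noise that the Gaussian mechanism would need if it were given the exact *expected* gradients. We also prove a lower bound that, at each fixed privacy level, matches every term of our bound up to a constant, instance by instance. With one draw per iteration, no black-box method obtains more than a constant-factor gain.

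## 1. Introduction

Differentially private training bounds the contribution of each sample and adds Gaussian noise in proportion to that bound (Abadi et al., 2016). In many pipelines the contribution is itself random, because it depends on a crop, a dropout mask, a diffusion time step or a client's local minibatches. Its expectation drives learning and can be much shorter than a typical realization. Clipping nevertheless calibrates the noise to the realization.

Dong, Chen and Özgür (2025) showed that this is wasteful for model splitting and for dropout at rate 1/2. They closed with the goal of quantifying the amplification due to all forms of training randomness. Their argument uses the fact that gradients of disjoint submodels are orthogonal for every data point. Nothing of the kind holds for a general source of randomness. A blank image, for instance, has the same gradient under every crop. This paper asks whether an algorithm can collect whatever amplification is present, without knowing the distribution that produces it, and remain private for samples that have none.

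Earlier work does not reach this question. The sharp analyses of subsampling and random allocation assume a known participation law (Zhu and Wang, 2019; Feldman and Shenfeld, 2026; Dong and Özgür, 2026). Amplification by random cropping has been proved under a weaker, patch-level adjacency (Durmaz et al., 2026). Per-instance analyses (Thudi et al., 2024) and PAC privacy (Xiao and Devadas, 2023) give guarantees that depend on the data or its distribution. Individual filters (Feldman and Zrnic, 2021) give worst-case guarantees and are the model for our algorithm, but they need a known bound on each step's privacy cost. Randomized clipping uses an estimate instead, but it estimates the norm of a fixed gradient with a sketch whose law the designer chooses (Bu et al., 2021; Ullah et al., 2026). The standard black-box remedy is *multiplicity*, which averages $K$ draws before clipping (De et al., 2022; Dockhorn et al., 2023).

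**Our Contributions:** Consider $T$ iterations with $K$ draws per sample in each. Let a sample's gradient at iteration $t$ have norm at most $c$, mean $\mu_t$ and second moment matrix $S_t$. At a fixed privacy level, we show that the noise variance needed to pass these gradients on unaltered is of order

$$
\Lambda=\sum_{t=1}^T\|\mu_t\|^2+\frac1K\Big(\sum_{t=1}^T\|S_t\|_F^2\Big)^{1/2}+\frac{c^2}{K^2}. \tag{1}
$$

***Overlap Filtering:*** We give an algorithm that attains (1) for every $K\ge2$, with the optimal constant on the first term. Its privacy requires no assumption on the gradient distributions. The last two terms of (1) total at most $2\sqrt T c^2/K$, whereas multiplicity pays order $Tc^2/K$. For long runs, two draws therefore do the work of infinitely many.

***Optimality:*** For every non-adaptive sequence of distributions of gradients of norm $c$, any private black-box rule that usually leaves these gradients unaltered needs variance $\Omega(\Lambda)$. A rule that sees only the averaged gradients needs $\Omega(Tc^2/K)$. The cost of clipping with multiplicity thus cannot be removed by a better analysis.

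## 2. Background and Definitions

Two datasets are adjacent if one is obtained from the other by adding a sample.

**Definition 2.1** (Mironov, 2017). For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. A mechanism is $(\alpha,\epsilon)$-RDP if its output laws on adjacent datasets have $D_\alpha\le\epsilon$ in both orders.

The divergence $D_\alpha$ is nondecreasing in $\alpha$, jointly quasi-convex, and lower semicontinuous in total variation (van Erven and Harremoës, 2014).

**Definition 2.2.** A *gradient oracle* assigns to each sample $x$, iteration $t$ and released history $y_{<t}$ a distribution $\nu_t(x,y_{<t})$ on the ball of radius $c$ in $\mathbb R^m$. It is accessed only through draws. Each draw uses fresh secret randomness, independent across draws and samples.

Any randomized update becomes such an oracle once each draw is clipped to norm $c$. We allow two schemes for the number $N$ of draws per sample and iteration. Each has a normalizer $K_2=\mathbb E[N(N-1)]$ and a constant $A$.

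| Scheme | $N$ | $K_2$ | $A$ |
|---|---|---|---|
| Fixed | an integer $K\ge2$ | $K(K-1)$ | $64$ |
| Poisson | $\mathrm{Poisson}(K)$, with $K>0$ | $K^2$ | $4$ |

**Definition 2.3.** Fix a slack parameter $\lambda\ge3c^2/K^2$. The *average* and the *overlap* of draws $g_1,\dots,g_N$ are

$$
h=\frac1K\sum_{i=1}^Ng_i,\qquad e=\frac1{K_2}\sum_{i\ne j}\Big(\langle g_i,g_j\rangle+\frac{\langle g_i,g_j\rangle^2}{K^2\lambda}\Big). \tag{2}
$$

If $\mu=\mathbb Eg$ and $S=\mathbb Egg^\top$, then $\mathbb Eh=\mu$ and $\mathbb Ee=\|\mu\|^2+\|S\|_F^2/(K^2\lambda)$. The overlap can be negative. Its linear part is the U-statistic used in high-dimensional mean testing (Chen and Qin, 2010).

We use two classical results. Here $Z$ is a standard Gaussian vector and $\|f\|_p=(\mathbb E|f(Z)|^p)^{1/p}$.

**Proposition 2.4** (Nelson, 1973). Let $U_rf(z)=\mathbb Ef(rz+\sqrt{1-r^2}Z)$. If $\alpha\ge2$ and $r=(\alpha-1)^{-1/2}$, then $\|U_rf\|_\alpha\le\|f\|_2$.

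**Proposition 2.5** (Boué and Dupuis, 1998; in this form, Chen, 2023, Lemma 1). Let $f$ be Lipschitz and let $W$ be a standard Brownian motion. Then

$$
\log\mathbb Ee^{f(Z)}=\sup_u\mathbb E\Big[f\Big(W_1+\int_0^1u_s\,ds\Big)-\frac12\int_0^1\|u_s\|^2ds\Big],
$$

where $u$ ranges over square-integrable processes that are progressively measurable in the filtration of $W$.

## 3. Main Results

### 3.1 Main Technical Result

We first state a divergence bound for a stopped Gaussian mixture process. Section 3.2 turns it into a training algorithm, Section 3.3 shows that the algorithm is optimal, and Section 3.4 outlines the proof. Complete proofs are in the appendix.

**Theorem 3.1.** *Fix a scheme, $\lambda\ge3c^2/K^2$ and a budget $B\ge0$. For $t=1,\dots,T$, let $\nu_t$ be any distribution on the ball of radius $c$, depending measurably on $y_{<t}$. Form $(h_t,e_t)$ by (2) from fresh draws of $\nu_t$, and set*

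$$
v_t=h_t\cdot\mathbf 1\Big\{\max_{s\le t}(e_1+\dots+e_s)\le B\Big\},\qquad y_t=v_t+\sigma Z_t,
$$

*with independent standard Gaussian vectors $Z_t$. Let $P$ be the law of $(y_1,\dots,y_T)$ and let $Q=\mathcal N(0,\sigma^2I_{mT})$. Then, for every real $\alpha$ with $2\le\alpha\le1+\sigma^2/(2A\lambda)$,*

$$
\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}\le\frac{\alpha\,(B+3A\lambda)}{2\sigma^2}. \tag{3}
$$

**Remark 3.2.** The right side is the RDP of one Gaussian mechanism with squared sensitivity $B+3A\lambda$. It involves neither $T$ nor $m$. The realized squared norm $\sum_t\|v_t\|^2$ can be of order $Tc^2/K$ and arbitrarily larger than $B$. The filter does not bound this norm, and all of the excess is hidden by the randomness of the draws.

### 3.2 Privacy Amplification by Overlap Filtering

Algorithm 1 keeps one secret number per sample, its accumulated overlap. In federated learning, a sample is a client and a draw is a local update. As usual for amplification, only the noisy sums are released, and the retirement times stay hidden.

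> **Algorithm 1: Private Training with Overlap Filtering**
>
> **Input:** dataset, iterations $T$, clipping norm $c$, scheme with parameter $K$, slack $\lambda$, budget $B$, noise variance $\sigma^2$.
>
> 1. Mark every sample $x$ active and set $b_x\gets0$.
> 2. For $t=1,\dots,T$:
>    - For each active $x$, take $N$ draws from $\nu_t(x,y_{<t})$ and compute $(h_x,e_x)$ by (2).
>    - For each active $x$, set $b_x\gets b_x+e_x$. If $b_x>B$, retire $x$ permanently.
>    - Release $y_t=\sum_{x\text{ still active}}h_x+\mathcal N(0,\sigma^2I_m)$ and update the model.

**Theorem 3.3.** *For every gradient oracle, Algorithm 1 is $\big(\alpha,\alpha(B+3A\lambda)/(2\sigma^2)\big)$-RDP whenever $2\le\alpha\le1+\sigma^2/(2A\lambda)$.*

The next theorem shows that the budget need only cover the expected gradients. For a given sample, let $\mu_t$ and $S_t$ be the mean and second moment matrix of its oracle along the realized run.

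**Theorem 3.4.** *Given $M,V\ge0$ and $\eta\in(0,1)$, set*

$$
\lambda=\max\Big\{\frac{3c^2}{K^2},\frac{\sqrt V}K\Big\},\qquad B=M+\lambda+\sqrt{\frac{6M\lambda+13\lambda^2}{\eta}}. \tag{4}
$$

*For each sample, the probability that $\sum_t\|\mu_t\|^2\le M$ and $\sum_t\|S_t\|_F^2\le V$ both hold and yet the sample is retired is at most $\eta$.*

Like a clipping norm, $M$ and $V$ are chosen in advance. A poor choice retires samples but never harms privacy. Substituting (4) into Theorem 3.3 gives the noise level.

**Corollary 3.5.** *With the parameters (4), Algorithm 1 is $(\alpha,\epsilon)$-RDP, for $\alpha\ge2$, when*

$$
\sigma^2=\max\Big\{\frac{\alpha(B+3A\lambda)}{2\epsilon},\;2A(\alpha-1)\lambda\Big\}.
$$

*For fixed $\alpha,\epsilon,\eta$, this is $O(\Lambda)$, where $\Lambda=M+\sqrt V/K+c^2/K^2$. For fixed $\alpha,\epsilon$, it is $(1+o(1))\,\alpha M/(2\epsilon)$ as $\lambda/(\eta M)\to0$.*

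The filter also has a stateless form that combines with the usual subsampling accountant.

**Corollary 3.6.** *In one iteration, include each sample independently with probability $\gamma$. Let an included sample contribute $h\cdot\mathbf 1\{e\le B\}$, and add $\mathcal N(0,\sigma^2I_m)$ to the sum. For integers $2\le\alpha\le1+\sigma^2/(2A\lambda)$, the iteration is $(\alpha,\epsilon)$-RDP with*

$$
\epsilon=\frac1{\alpha-1}\log\sum_{l=0}^\alpha\binom\alpha l(1-\gamma)^{\alpha-l}\gamma^l\exp\Big(\frac{l(l-1)(B+3A\lambda)}{2\sigma^2}\Big).
$$

This is the formula of Zhu and Wang (2019) with $B+3A\lambda$ in place of the squared sensitivity.

### 3.3 Optimality of Overlap Filtering

For lower bounds it suffices to consider one sample and *non-adaptive* oracles $\nu=(\nu_1,\dots,\nu_T)$, which ignore the history. In this section $K\ge1$, and the fixed scheme may have $K=1$.

**Definition 3.7.** A *rule* is any randomized map from the draws of all $T$ iterations to a vector $v=(v_1,\dots,v_T)$. It is *$(\alpha,\epsilon)$-private at noise $\sigma$* if $D_\alpha(\mathrm{Law}(v+\sigma Z)\|Q)\le\epsilon$ for every non-adaptive oracle. It is *$\eta$-lossless on $\nu$* if, under $\nu$, with probability at least $1-\eta$ it outputs $v_t=h_t$ for all $t$.

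A rule may be tailored to the instance $\nu$ and may look ahead in time. It must only remain private on other instances.

**Theorem 3.8.** *Let each $\nu_t$ be supported on the sphere of radius $c$. Put $M=\sum_t\|\mu_t\|^2$ and define $\Lambda$ by (1). Suppose a rule is $(\alpha,\epsilon)$-private at noise $\sigma$, with $\alpha\ge2$, and is $\eta$-lossless on $\nu$.*

*(a) If $\eta\le1/400$, then $\displaystyle\sigma^2\ge\frac{\Lambda}{40\sqrt{e^\epsilon-1}}$.*

*(b) For every $\eta<1$, $\displaystyle\sigma^2\ge\frac{\alpha\,(\sqrt M-\sqrt{\eta\Lambda})_+^2}{2\epsilon+4\log\frac1{1-\eta}}$.*

*(c) If $\eta\le1/400$, the scheme is fixed, and the rule sees only $h_1,\dots,h_T$, then $\displaystyle\sigma^2\ge\frac{Tc^2}{3K\sqrt{e^\epsilon-1}}$.*

Part (a) matches Corollary 3.5 on every such instance, uniformly in $T$, $K$ and $m$. Part (b) shows that the constant $\alpha/(2\epsilon)$ is exact when $M$ dominates and $\eta\to0$. Part (c) covers norm clipping with multiplicity and norm-based individual filters. For $K=1$ it covers *every* rule, so a second draw is necessary.

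**Remark 3.9.** The lower bounds concern rules that add isotropic Gaussian noise and usually preserve the update. For the last two terms of $\Lambda$, we match the order at fixed $(\alpha,\epsilon,\eta)$. We do not claim the optimal dependence on these three parameters.

### 3.4 Proof Overview of Theorem 3.1

Let $\ell(a,z)=\exp(\langle a,z\rangle-\|a\|^2/2)$ be the likelihood ratio of a Gaussian shift. Then

$$
\mathbb E\,\ell(a,Z)\ell(a',Z)=e^{\langle a,a'\rangle}. \tag{5}
$$

Dong et al. (2025) use the higher-order form of this identity to write the forward divergence of a mixture through inner products between independent copies of its center. That formula suggests measuring the inner products. The difficulty is that their exponential moments can be dominated by events too rare to appear in $K$ draws. The first lemma avoids estimating these moments. It says that the overlaps *within* two batches pay for the inner product *between* them, for every distribution.

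**Lemma 3.10.** *Let $(h,e)$ and $(h',e')$ be independent copies of (2), from any distribution on the ball of radius $c$. Then*

$$
\mathbb E\exp\Big(\frac{\langle h,h'\rangle-(e+e')/2}{A\lambda}\Big)\le1 .
$$

The proof pools the two batches and splits them again at random, as in the analysis of two-sample tests (Fromont et al., 2013; Kim et al., 2022). The resulting quadratic form is a Gram matrix with a *negative* sign. Its large eigenvalues are therefore harmless, which is what allows $\lambda$ to be as small as $3c^2/K^2$.

The second lemma transfers information from positive to negative moments.

**Lemma 3.11.** *Let $(a,Y)$ be a bounded random element of $\mathbb R^m\times\mathbb R$. Put $F(z)=\mathbb E[e^Y\ell(a,z)]$, and let $D$ be the KL divergence of $\mathrm{Law}(a+Z)$ from $\mathrm{Law}(Z)$. Then $D\ge\|\mathbb Ea\|^2/2$, and for every real $p\ne0$,*

$$
\frac1p\log\mathbb EF(Z)^p\ge\mathbb EY+(p-1)D .
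$$

For $Y=0$ the inequality follows from a convexity theorem of Chen (2023). We need a weight $Y$ correlated with $a$, and we use his stochastic control approach to obtain it.

The two lemmas and hypercontractivity give the one-step bound. It shows that discarding a batch costs a fixed charge, however far the batch overshoots the budget.

**Lemma 3.12.** *Let $\mathcal E$ be any event, determined by the draws, on which $N$ is bounded. Set $(v,w)=(h,e)$ on $\mathcal E$ and $(v,w)=(0,3A\lambda)$ otherwise. Define*

$$
F_p(z)=\mathbb E\big[e^{-(p-1)w/(2\sigma^2)}\,\ell(v/\sigma,z)\big].
$$

*If $2\le\alpha\le1+\sigma^2/(2A\lambda)$, then $\mathbb EF_p(Z)^p\le1$ for both $p=\alpha$ and $p=1-\alpha$.*

Finally, we weight the likelihood ratio of the transcript by the charges $w$. By Lemma 3.12, the $p$th power of the weighted ratio is a supermartingale under $Q$. The charges total at most $B+3A\lambda$, which gives (3).

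## 4. Examples

This section evaluates the bounds. We report no training experiments, and we have not optimized the constants $A$.

### 4.1 Augmentation and Noise Multiplicity

Suppose draws have norm $c$, while $\|\mu_t\|\le L$ and $\|S_t\|_F\le s$. The Gaussian mechanism applied to exact expected gradients uses $\sigma^2=\alpha TL^2/(2\epsilon)$. By Theorem 3.8(c), multiplicity needs $K=\Omega(c^2/L^2)$ draws to come within a constant of this. By Corollary 3.5, overlap filtering comes within a factor $1+o(1)$ once

$$
K\sqrt T\gg c/L+s/L^2 .
$$

Since $s\le c^2$ is always a valid choice, two draws suffice when $T\gg(c/L)^4$. If the randomness is spread over enough directions that $s=O(L^2)$, then even for $T=1$, order $c/L$ draws come within a constant. This is a quadratic saving. The same statements hold for user-level privacy, where a draw is the gradient at a random example of the user.

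Table 1 takes $T=1000$, $c=1$ and $g=0.1u+\sqrt{0.99}\,\omega$. Here $u$ is a unit vector and $\omega$ is uniform on the unit sphere of an orthogonal subspace of dimension $1089$. Then $M=10$ and $V=1$.

**Table 1.** Noise sufficient for $(8,2)$-RDP.

| Method | Expected draws | $\sigma$ |
|---|---|---|
| Clip one draw at norm $1$ | 1 | 44.7 |
| Clip an average at its root-mean-square norm | 4 | 22.7 |
| Overlap filtering (Poisson, $\eta=0.05$) | 4 | 7.9 |
| Exact expected gradients | $\infty$ | 4.5 |

### 4.2 Model Splitting and Dropout

Suppose each parameter belongs to the random submodel with probability at most $p$, and let the gradient depend on the submodel arbitrarily. Cauchy–Schwarz gives $\mathbb E\langle g,u\rangle^2\le pc^2$ for unit vectors $u$. Hence we may take $M=pTc^2$ and $V=pTc^4$. For fixed $K,\eta$ and $pT\to\infty$, the bound (3) becomes $(1+o(1))\,\alpha pTc^2/(2\sigma^2)$.

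With $p=1/d$, this is the high-noise form of the bound of Dong et al. (2025) for $d$ disjoint submodels. Their bound needs only one draw and no filter, because the structure is known. Algorithm 1 obtains the same leading term without being told the structure, and it can use a smaller budget when other randomness shortens the mean further.

## 5. Conclusion

Randomness in a sample's gradient can be turned into worst-case privacy without a model of that randomness. Comparing two draws is enough to calibrate the noise to the expected gradient, and the remaining overhead is of optimal order on each instance.

Our oracle uses fresh randomness in each iteration. It remains open whether unknown randomness that persists across iterations can be certified in the same way, and whether the method extends to correlated noise.

## A. Proofs

Throughout, $\kappa=1/(K^2\lambda)$ and $\varphi(x)=x+\kappa x^2$. Since $\kappa c^2\le1/3$, we have $|\varphi(x)|\le\frac43|x|$ for $|x|\le c^2$.

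### A.1 Proof of Lemma 3.10

*Pooling.* Generate the two batches from i.i.d. draws $g_1,\dots,g_n$ and a sign vector $s$, independent of the draws given $n$, that assigns each draw to a batch. In the Poisson scheme, $n\sim\mathrm{Poisson}(2K)$ and the signs are i.i.d. uniform. In the fixed scheme, $n=2K$ and $s$ is uniform among balanced sign vectors. We condition on $n$ and the draws, and prove the bound in expectation over $s$. The case $n\le1$ is trivial.

Put $x_{ij}=\langle g_i,g_j\rangle$ and $r=K^2/K_2$. The exponent in the lemma is $\kappa X/A$, where

$$
X=\sum_{i<j}\big(x_{ij}\mathbf 1\{s_i\ne s_j\}-r\varphi(x_{ij})\mathbf 1\{s_i=s_j\}\big).
$$

In both schemes, $b:=\mathbb P(s_i\ne s_j)=r\,\mathbb P(s_i=s_j)\ge1/2$. Let $\zeta_{ij}=s_is_j-\mathbb Es_is_j$ and $u_{ij}=(x_{ij}+r\varphi(x_{ij}))/2$. The two indicators equal $b-\zeta_{ij}/2$ and $b/r+\zeta_{ij}/2$, so

$$
X=-b\kappa R-\sum_{i<j}\zeta_{ij}u_{ij},\qquad R=\sum_{i<j}x_{ij}^2. \tag{6}
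$$

The matrix $U=(u_{ij})$, including its diagonal, is positive semidefinite by the Schur product theorem. Also $|u_{ij}|\le\omega|x_{ij}|$, with $\omega=7/6$ in the Poisson scheme and $\omega=11/6$ in the fixed scheme, where $r\le2$.

*Gaussian representation of the signs.* We couple $s$ to $Z\sim\mathcal N(0,I_n)$ so that, for some $a>0$,

$$
\mathbb E[Z_iZ_j\mid s]=a\,\zeta_{ij}\qquad(i\ne j). \tag{7}
$$

In the Poisson scheme take $s_i=\operatorname{sign}Z_i$, which gives $a=2/\pi$.

In the fixed scheme let $s_i=1$ on the $K$ largest coordinates of $Z$. By permutation symmetry and the symmetry $Z\mapsto-Z$, the left side of (7) depends only on $s_is_j$. It has mean zero, so (7) holds for some real $a$. Multiply (7) by $s_is_j$, sum over $i\ne j$, and take expectations using $\mathbb Es_is_j=-1/(n-1)$:

$$
\mathbb E\langle s,Z\rangle^2-n=a\,\frac{n^2(n-2)}{n-1}.
$$

The vector $s$ maximizes $\langle s,Z\rangle$ among balanced signs, so $\langle s,Z\rangle\ge\sum_{k=1}^K|Z_{2k-1}-Z_{2k}|$. The last sum has second moment $n+n(n-2)/\pi$. Since $n\ge4$, we get $a\ge(n-1)/(\pi n)\ge3/(4\pi)$.

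*The quadratic form.* Let $J=\frac{\kappa}{aA}(U-\operatorname{diag}U)$ and $\beta=\omega/a$. Then $\beta=7\pi/12$ in the Poisson scheme and $\beta\le22\pi/9$ in the fixed scheme. In both cases

$$
\beta^2+\beta/3\le A. \tag{8}
$$

The matrix $J$ has trace zero. Since $U\succeq0$ and $u_{ii}\le\omega c^2$, its eigenvalues are at least $-\tau$, where $\tau=\beta/(3A)<1$. For $z\ge-\tau$ we have $z-\log(1+z)\le z^2/(2(1-\tau))$. By (7) and Jensen's inequality,

$$
\mathbb E_s\exp\Big(-\frac\kappa A\sum_{i<j}\zeta_{ij}u_{ij}\Big)\le\mathbb Ee^{-Z^\top JZ/2}=\det(I+J)^{-1/2}\le\exp\frac{\|J\|_F^2}{4(1-\tau)}.
$$

Now $\|J\|_F^2\le2\kappa^2\beta^2R/A^2$, and (8) says $\beta^2\le A(1-\tau)$. The right side is therefore at most $\exp(\kappa^2R/(2A))$. The first term of (6) contributes the factor $\exp(-b\kappa^2R/A)\le\exp(-\kappa^2R/(2A))$. The product is at most one. ∎

### A.2 Proof of Lemma 3.11

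Let $X_s=sa+W'_s$ for $s\in[0,1]$, where $W'$ is a Brownian motion independent of $(a,Y)$. Let $(\mathcal F_s)$ be the filtration of $X$, and let $m_s=\mathbb E[a\mid\mathcal F_s]$, a bounded martingale. Put $L(z)=\mathbb E\ell(a,z)$.

We use two standard facts from filtering. The innovation $W_s=X_s-\int_0^sm_r\,dr$ is an $(\mathcal F_s)$-Brownian motion, and (Duncan, 1970)

$$
D=\mathbb E\log L(X_1)=\frac12\int_0^1\mathbb E\|m_s\|^2ds .
$$

In particular $D\ge\|\mathbb Ea\|^2/2$. By Bayes' rule, $m_s$ is a function of $(s,X_s)$ whose Jacobian in $X_s$ is a posterior covariance of $a$. This function is uniformly Lipschitz. Thus $X$ is the strong solution of $dX=m\,ds+dW$, and $X$ and $W$ generate the same filtration.

Given $\mathcal F_1$, the law of $(a,Y)$ has density $\ell(a,X_1)/L(X_1)$ with respect to its prior. For any $\mathcal F_1$-measurable $z$, Jensen's inequality gives

$$
\begin{aligned}
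\log F(z)&=\log L(X_1)+\log\mathbb E\big[e^{Y+\langle a,z-X_1\rangle}\mid\mathcal F_1\big]\\
&\ge\log L(X_1)+\mathbb E[Y\mid\mathcal F_1]+\langle m_1,z-X_1\rangle .
\end{aligned}
$$

Take $z=W_1+\int_0^1u_s\,ds$ for an admissible control $u$. Then $z-X_1=\int_0^1(u_s-m_s)\,ds$. Taking expectations and using the martingale property of $m$,

$$
\mathbb E\log F\Big(W_1+\int_0^1u_s\,ds\Big)\ge\mathbb EY-D+\int_0^1\mathbb E\langle m_s,u_s\rangle\,ds. \tag{9}
$$

Since $a$ is bounded, $p\log F$ is Lipschitz, and Proposition 2.5 applies to it.

If $p>0$, choose $u=pm$. Then (9) gives $\log\mathbb EF(Z)^p\ge p(\mathbb EY-D)+p^2D$.

If $p<0$, multiply (9) by $p$ and use $p\langle m,u\rangle-\|u\|^2/2\le p^2\|m\|^2/2$ for every $u$. This gives $\log\mathbb EF(Z)^p\le p(\mathbb EY-D)+p^2D$.

Dividing by $p$ proves the lemma in both cases. ∎

### A.3 Proof of Lemma 3.12

For $0<\theta\le1/(2A\lambda)$, define $\Phi_\theta(z)=\mathbb E[e^{-\theta w/2}\ell(\sqrt\theta\,v,z)]$. We claim that

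$$
\|\Phi_\theta\|_2\le1. \tag{10}
$$

Put $\rho=\theta A\lambda\le1/2$ and $q=\mathbb P(\mathcal E^c)$. By (5), the part of $\Phi_\theta$ coming from $\mathcal E$ has squared norm

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\,e^{\theta(\langle h,h'\rangle-(e+e')/2)}\big]\le(1-q)^{2(1-\rho)},
$$

where primes denote an independent copy. The inequality follows from Hölder's inequality and Lemma 3.10. The part coming from $\mathcal E^c$ is the constant $qe^{-3\rho/2}$. For $\rho\in[0,1/2]$ we have $e^{-3\rho/2}\le1-\rho$ and $(1-q)^{1-\rho}\le1-(1-\rho)q$. The triangle inequality now gives (10).

*The case $p=\alpha$.* Take $\theta=(\alpha-1)/\sigma^2$ and $r=(\alpha-1)^{-1/2}$. Since $U_r\ell(a,\cdot)=\ell(ra,\cdot)$, we have $F_\alpha=U_r\Phi_\theta$. Proposition 2.4 and (10) give $\|F_\alpha\|_\alpha\le1$.

*The case $p=1-\alpha$.* The pair $(v,w)$ is bounded, so Lemma 3.11 applies with $a=v/\sigma$. We use it twice, with the same $D$.

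First take exponent $2$ and $Y=-w/(2\sigma^2)$. Then $F=\Phi_{1/\sigma^2}$, and (10) applies because $\alpha\ge2$. This gives $D\le\mathbb Ew/(2\sigma^2)$.

Next take exponent $1-\alpha$ and $Y=\alpha w/(2\sigma^2)$. Then $F=F_{1-\alpha}$, and

$$
\frac1{1-\alpha}\log\mathbb EF_{1-\alpha}(Z)^{1-\alpha}\ge\frac{\alpha\,\mathbb Ew}{2\sigma^2}-\alpha D\ge0 .
$$

Since $1-\alpha<0$, the claim follows. ∎

### A.4 Proof of Theorem 3.1

Modify the process so that it also stops, and discards the current batch, when the number of draws exceeds a constant $\bar n$. As $\bar n\to\infty$, the modified law converges to $P$ in total variation. By lower semicontinuity, it suffices to treat the modified process.

Let $\xi_t$ be the independent seed used for the draws at step $t$, and let $z_t=y_t/\sigma$. Define the charge $w_t$ to be $e_t$ before the stopping step, $3A\lambda$ at that step, and $0$ afterwards. Both $v_t$ and $w_t$ are functions of $(z_{<t},\xi_{\le t})$. For all values of these arguments,

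$$
w_1+\dots+w_T\le B+3A\lambda. \tag{11}
$$

The likelihood ratio of $P$ to $Q$ is $L(z)=\mathbb E_\xi\prod_t\ell(v_t/\sigma,z_t)$. Fix $p\in\{\alpha,1-\alpha\}$, set $H_0=1$, and define

$$
H_t(z_{\le t})=\mathbb E_\xi\prod_{s\le t}e^{-(p-1)w_s/(2\sigma^2)}\,\ell(v_s/\sigma,z_s).
$$

Fix $z_{<t}$. For each $\xi_{<t}$, integrate the last factor over $\xi_t$. The result is $1$ if the process has already stopped. Otherwise it is a function $F_p(z_t)$ as in Lemma 3.12, with

$$
\mathcal E=\{e_t\le B-e_1-\dots-e_{t-1},\ N\le\bar n\}.
$$

Thus $H_t/H_{t-1}$ is an average of such functions, under a probability measure on $\xi_{<t}$ that does not depend on $z_t$. The map $x\mapsto x^p$ is convex on $(0,\infty)$ for both values of $p$. Jensen's inequality and Lemma 3.12 give $\mathbb E_Q[H_t^p\mid z_{<t}]\le H_{t-1}^p$. Hence $\mathbb E_QH_T^p\le1$.

Let $C=(B+3A\lambda)/(2\sigma^2)$. By (11), $H_T\ge e^{-(\alpha-1)C}L$ when $p=\alpha$, and $H_T\le e^{\alpha C}L$ when $p=1-\alpha$. In both cases $L^p\le e^{\alpha(\alpha-1)C}H_T^p$. Therefore $\mathbb E_QL^\alpha$ and $\mathbb E_QL^{1-\alpha}$ are both at most $e^{\alpha(\alpha-1)C}$, which is (3). ∎

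### A.5 Proofs of Theorem 3.3 and Corollary 3.6

Let the two datasets differ in $x$. Condition on the seeds of all other samples, which have the same law under both datasets. Their total contribution at step $t$, including their retirement decisions, is then a fixed function of $y_{<t}$. Subtracting it from $y_t$ for each $t$ is a bijection of transcripts. After this bijection, the laws with and without $x$ are $P$ and $Q$ of Theorem 3.1. Quasi-convexity removes the conditioning and proves Theorem 3.3.

For the corollary, condition and truncate in the same way. The likelihood ratio is $\tilde L=1-\gamma+\gamma L$, where $L$ is the ratio in Appendix A.4 for $T=1$. That proof gives

$$
\mathbb E_QL^l\le e^{l(l-1)C}\qquad(2\le l\le\alpha),
$$

and equality holds for $l=0,1$. The binomial theorem then bounds the forward divergence by the stated $\epsilon$.

The function $\tilde L$ is the likelihood ratio of a Gaussian mixture with bounded centers. Lemma 3.11 with $Y=0$ and $p=1-\alpha$ shows that the reverse divergence is at most $\alpha D$. With $p=\alpha$, it shows that $\alpha D$ is at most the forward divergence. Let $\bar n\to\infty$ to finish. ∎

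### A.6 Proof of Theorem 3.4

Define $e_t$ also after retirement, using draws that are not released. Condition on the past of step $t$, and let $g,g'$ be independent draws. With $\Psi(g)=(g,\sqrt\kappa\,g\otimes g)$ we have $\varphi(\langle g,g'\rangle)=\langle\Psi(g),\Psi(g')\rangle$. Put

$$
\bar e_t=\mathbb Ee_t=\|\mathbb E\Psi\|^2=\|\mu_t\|^2+\kappa\|S_t\|_F^2,\qquad
a_1=\mathbb E\langle\Psi(g),\mathbb E\Psi\rangle^2,\qquad a_2=\mathbb E\varphi(\langle g,g'\rangle)^2 .
$$

Then $a_2\le\frac{16}9\|S_t\|_F^2$, and $a_1\le\|\mathbb E\Psi\Psi^\top\|_F\,\bar e_t=\sqrt{a_2}\,\bar e_t$.

The variance formulas for second-order U-statistics give $\operatorname{Var}e_t=4a_1/K+2a_2/K^2$ in the Poisson scheme, and $\operatorname{Var}e_t\le(4(K-2)a_1+2a_2)/(K(K-1))$ in the fixed scheme. Both are at most $4a_1/K+4a_2/K^2$. Hence

$$
\operatorname{Var}(e_t\mid\text{past})\le\frac{16}{3}\frac{\|S_t\|_F}K\,\bar e_t+\frac{64}9\frac{\|S_t\|_F^2}{K^2}.
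$$

Let $I_t$ indicate that $\sum_{s\le t}\|\mu_s\|^2\le M$ and $\sum_{s\le t}\|S_s\|_F^2\le V$. This indicator is determined before the draws of step $t$, so the partial sums of $I_t(e_t-\bar e_t)$ form a martingale. Since $\sqrt V/K\le\lambda$, we have $\sum_tI_t\bar e_t\le M+\lambda$. The martingale's total variance is therefore at most

$$
\tfrac{16}3\lambda(M+\lambda)+\tfrac{64}9\lambda^2\le6M\lambda+13\lambda^2 .
$$

If $I_T=1$ and the sample is retired, the martingale exceeds $B-M-\lambda$ at some step. By Kolmogorov's maximal inequality, this has probability at most $\eta$. ∎

### A.7 Proof of Theorem 3.8

Write $h$ and $\mu$ for the concatenations of the $h_t$ and the $\mu_t$. Put $\mathcal E=\{v=h\}$, $V=\sum_t\|S_t\|_F^2$, $\Gamma=\mathbb Ehh^\top$ and $G=\|\Gamma\|_F$. Then

$$
\Gamma=\mu\mu^\top+\tfrac1K\operatorname{blockdiag}(C_1,\dots,C_T),
$$

where $C_t=S_t$ in the Poisson scheme and $C_t=S_t-\mu_t\mu_t^\top$ in the fixed scheme. Both summands are positive semidefinite. Hence $G\ge M$, $G\ge(\sqrt V-M)/K$ and $G\le M+\sqrt V/K$. Since $K\ge1$,

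$$
G\le\Lambda\le3G+c^2/K^2. \tag{12}
$$

We need two observations about a positive semidefinite matrix $\Pi$.

*A quadratic test.* Under any oracle, privacy bounds the $\chi^2$ divergence of the output from $Q$ by $e^\epsilon-1$. The statistic $y^\top\Pi y$ has variance $2\sigma^4\|\Pi\|_F^2$ under $Q$, and adding $v$ raises its mean by $\mathbb Ev^\top\Pi v$. By Cauchy–Schwarz,

$$
\mathbb Ev^\top\Pi v\le\Sigma\,\|\Pi\|_F,\qquad\text{where }\Sigma=\sigma^2\sqrt{2(e^\epsilon-1)}. \tag{13}
$$

*Mass on the lossless event.* Let $b=\mathbb Eh^\top\Pi h$ under $\nu$. If $\|\Pi\|_{\rm op}\,c^2/K^2\le4b$ and $\eta\le1/400$, then

$$
\mathbb E[\mathbf 1_{\mathcal E}\,h^\top\Pi h]\ge b/2. \tag{14}
$$

To see this, note that $W=\Pi^{1/2}h$ is a sum of one term per draw, each of norm at most $2\sqrt b$. Independent centered vectors satisfy

$$
\mathbb E\Big\|\sum_i X_i\Big\|^4\le3\Big(\sum_i\mathbb E\|X_i\|^2\Big)^2+\sum_i\mathbb E\|X_i\|^4 .
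$$

The same inequality holds for a centered Poisson sum, with the sums on the right replaced by integrals against the intensity. The centered terms have norm at most $4\sqrt b$ and total variance at most $b$, so $\mathbb E\|W-\mathbb EW\|^4\le19b^2$. Since $\|\mathbb EW\|^2\le b$, we get $(\mathbb E\|W\|^4)^{1/2}\le(1+19^{1/4})^2b\le10b$. Thus $\mathbb E[\mathbf 1_{\mathcal E^c}\|W\|^2]\le10b\sqrt\eta\le b/2$, which proves (14).

**Part (a).** It suffices to show $\Sigma\ge\Lambda/28$, because $28\sqrt2<40$.

*Case 1: $G\ge c^2/(4K^2)$.* Take $\Pi=\Gamma$, so that $b=G^2$ and (14) applies. Combining it with (13) and (12) gives $\Sigma\ge G/2\ge\Lambda/14$.

*Case 2: $G<c^2/(4K^2)$.* We plant a direction that the rule cannot notice. Draw $g_0\sim\nu_1$ and replace $\nu_1$ by $(1-1/K)\nu_1+\delta_{g_0}/K$. Call a draw *marked* if it comes from the second component. Let $O$ be the event that exactly one draw is marked. In both schemes $\mathbb P(O)\ge e^{-1}$.

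Average over $g_0$. Given $O$ and the number of draws, the draws of the first iteration are i.i.d. from $\nu_1$. The law of all draws, restricted to $O$, is therefore dominated by their law under $\nu$. Hence $\mathbb P(O\cap\mathcal E^c)\le\eta$.

Let $R$ be the sum of the unmarked draws of the first iteration. Given $O$, it is independent of $g_0$ and consists of $K-1$, or $\mathrm{Poisson}(K-1)$, draws from $\nu_1$. Let $\Gamma_1$ be the first diagonal block of $\Gamma$. Then $\mathbb E[RR^\top\mid O]\preceq K^2\Gamma_1$ and $S_1\preceq K\Gamma_1$, so

$$
\mathbb E[\langle R,g_0\rangle^2\mid O]\le K^3\|\Gamma_1\|_F^2\le K^3G^2\le c^4/16 .
$$

By Markov's inequality, $|\langle R,g_0\rangle|\le c^2/2$ with conditional probability at least $3/4$. So with probability at least $3/(4e)-1/400>1/4$,

$$
\langle v_1,g_0\rangle=\frac{c^2+\langle R,g_0\rangle}K\ge\frac{c^2}{2K}.
$$

For some fixed $g_0$, the planted oracle thus has $\mathbb E\langle v_1,g_0\rangle^2/c^2\ge c^2/(16K^2)$. Apply (13) to this oracle, with $\Pi$ the projection onto $g_0$ in the first block. By (12), $\Sigma\ge c^2/(16K^2)\ge\Lambda/28$.

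**Part (b).** Let $P$ be the output law under $\nu$, and let $P_{\mathcal E}$ be that law conditioned on $\mathcal E$. Since $P\ge(1-\eta)P_{\mathcal E}$ and $\alpha/(\alpha-1)\le2$,

$$
\epsilon\ge D_\alpha(P_{\mathcal E}\|Q)-2\log\frac1{1-\eta}.
$$

Lemma 3.11 with $Y=0$ and $p=\alpha$ gives $D_\alpha(P_{\mathcal E}\|Q)\ge\alpha\|\mathbb E[h\mid\mathcal E]\|^2/(2\sigma^2)$. In the Poisson scheme, apply both steps to $\mathcal E$ intersected with a bound on the number of draws, and let that bound grow. Finally, by Cauchy–Schwarz and (12),

$$
\|\mathbb E[h\mid\mathcal E]\|\ge\|\mu\|-\|\mathbb E[h\mathbf 1_{\mathcal E^c}]\|\ge\sqrt M-\sqrt{\eta\|\Gamma\|_{\rm op}}\ge\sqrt M-\sqrt{\eta\Lambda}.
$$

Rearranging proves (b).

**Part (c).** Take $\Pi=I$ in (14), where $b=\operatorname{tr}\Gamma\ge Tc^2/K$. It gives $\mathbb E[\mathbf 1_{\mathcal E}\|h\|^2]\ge Tc^2/(2K)$. So some possible value $z$ of $h$ satisfies

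$$
\|z\|^2\,\mathbb P(\text{the rule outputs }z\text{ on input }z)\ge\frac{Tc^2}{2K}.
$$

Each block $z_t$ has norm at most $c$. The deterministic oracle $(\delta_{z_1},\dots,\delta_{z_T})$ is therefore admissible, and it always gives the rule the input $z$. Apply (13) to this oracle, with $\Pi$ the projection onto $z$. This gives $\Sigma\ge Tc^2/(2K)$, and $2\sqrt2<3$ completes the proof. ∎
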